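# The Price of Learning an Optimal Design for Preference Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal designs are used to decide which questions to send to human annotators. The usual designs control the prediction error of a reward model. The design that minimizes the number of misordered answers is different, and it depends on the unknown preferences. We determine the price of not knowing it. For a linear reward model in $d$ dimensions and a pool with $N$ pairs of answers, the price is a factor $\Theta(\log \min\{d, \log N\})$ in the budget. With this much extra budget, our algorithm matches the expected ranking loss of the best design for every instance, up to a constant factor. This holds for absolute and for Plackett-Luce feedback, after a burn-in that does not depend on the reward gaps. We prove that no adaptive algorithm has a price of smaller order, even on lists of two answers. In comparison, the price of precomputed designs is $\Theta(d)$.

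## 1 Introduction

Reward models are trained on human judgments of answers to questions. The judgments are expensive, so the questions should be chosen well. Mukherjee et al. [19] formalized this problem as learning to rank $L$ lists of $K$ items with $n$ queries, where each query returns scores or a ranking for one list. Their objective is the *ranking loss*, the number of misordered pairs among all $N = L\binom{K}{2}$ pairs. Their algorithm, Dope, samples lists from a precomputed D-optimal design. They note that this design may be suboptimal for ranking, and they leave lower bounds open.

The best design for ranking depends on the preferences. It spends little on pairs whose order is obvious, gives up on pairs that are too close to separate, and concentrates on the rest. It may also learn about a pair mostly through other lists. We call it the *oracle design*. We ask how much more budget an agent needs to do as well as the oracle design without being told the preferences.

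Two kinds of answers are known. When each query measures a single gap and nothing is shared across queries, a constant factor suffices [23, 21]. When there are shared features, instance-dependent guarantees concern the event that *all* pairs are ordered correctly [30, 22]. These guarantees start only when the budget resolves the hardest pair. A large pool typically contains near-ties, so at realistic budgets some errors are unavoidable and their number is what matters. We give a tight answer for this number. Let $D = \min\{d, \lceil \log N \rceil\}$.

Our contributions are:

1. We identify a design criterion suited to ranking, the weighted geometric mean of the precisions of the pairs (Section 3). Without knowing any gaps, its maximizer is competitive with every other design on most of the weight.
2. We propose an algorithm, Rope, that boosts this design (Section 4). It returns a linear reward model whose expected ranking loss is within a constant of that of the oracle design with an $O(\log 2D)$ times smaller budget.
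3. We prove the same guarantee for Plackett-Luce feedback, with constants that do not depend on $K$ (Section 5).
4. We prove that the factor $\log D$ is necessary for every adaptive algorithm (Section 6). So the constant-factor result for unstructured problems does not extend to linear models. We also show that precomputed designs pay $\Theta(d)$, and that the loss of the oracle design is a local limit for adaptive algorithms.

## 2 Setting

**Notation:** Let $[K] = \{1, \dots, K\}$, $\|x\|_M^2 = x^\top M x$, and $t_+ = \max\{t, 0\}$. The letters $c, C$ denote positive universal constants, and $C_B$ denotes a constant that depends only on $B$. Their values may change between lines. A variable $X$ is $s$-sub-Gaussian if $\mathbb{E} e^{tX} \le e^{s^2t^2/2}$ for all $t$.

**Setup:** We follow [19]. A *pool* consists of $L$ lists of $K$ items. Item $k$ of list $i$ has a known feature vector $x_{i,k} \in \mathbb{R}^d$ and mean reward $x_{i,k}^\top \theta$, where $\theta$ is unknown. Let $\mathcal{Z}$ be the multiset of the $N \ge 2$ differences $x_{i,j} - x_{i,k}$ with $j < k$, which we call *pairs*. The *gap* of a pair is $\Delta_z = z^\top \theta$, and we assume that it is nonzero. In each of $n$ rounds, the agent queries one list. Lists can be repeated, and the noise is independent across rounds.

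**Feedback model:** We consider the two models of [19].

(1) Under *absolute feedback*, a query of list $i$ returns $x_{i,k}^\top \theta$ plus independent $1$-sub-Gaussian noise, for every $k \in [K]$. We set $A_i = [x_{i,k}]_{k \in [K]} \in \mathbb{R}^{d \times K}$.

(2) Under *ranking feedback*, the query returns a Plackett-Luce ranking. Equivalently, the items are sorted by $x_{i,k}^\top \theta + G_k$, where the $G_k$ are independent standard Gumbel variables [29]. We assume that $|\Delta_z| \le B$ for all pairs, with $B$ known. The unit-ball assumption of [19] gives $B = 2$. We set $A_i = [x_{i,k} - \bar{x}_i]_{k \in [K]}$, where $\bar{x}_i$ is the mean feature vector of list $i$.

In both models, let $M_i = A_i A_i^\top$. After restricting to a subspace, we may assume that $\sum_i M_i$ is invertible. A *design* is a distribution $\pi$ over the lists. Its matrix is $V_\pi = \sum_i \pi(i) M_i$, and its *precision* on pair $z$ is
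$$
q_z(\pi) = \min\{v^\top V_\pi v : z^\top v = 1\}. \tag{1}
$$
This equals $1/\|z\|^2_{V_\pi^{-1}}$ when $V_\pi$ is invertible. As a minimum of linear functions, $q_z$ is concave and upper semicontinuous.

**Objective:** The agent outputs an order for each list. Its *ranking loss* $R_n$ is the number of misordered pairs. We compare it with the *oracle loss*
$$
\Phi_\theta(n) = \min_\pi \sum_{z \in \mathcal{Z}} \exp\left[-\tfrac{1}{2} n \Delta_z^2 q_z(\pi)\right]. \tag{2}
$$
To interpret (2), take standard Gaussian noise and the allocation $n\pi$. Least squares misorders $z$ with a probability between $e^{-t^2}/4$ and $e^{-t^2/2}$, where $t^2 = n\Delta_z^2 q_z(\pi)$. So (2) is the loss of the best design for $\theta$, up to constants in the loss and the budget. Under ranking feedback, the benchmark does not understate the available information. A Gumbel location has unit Fisher information, so the Fisher information of one ranking is at most $M_i$.

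An algorithm has *price* $P$ with *prefactor* $\Gamma$ on a pool if
$$
\mathbb{E}[R_n] \le \Gamma\, \Phi_\theta(n / P) \tag{3}
$$
for all $\theta$ and all $n$ above a burn-in. The burn-in may depend on the pool but not on $\theta$.

Apart from [19], the closest works are those of Tao et al. [23] and Zhao and Jun [30]. The former obtain (3) with constant $P$ and $\Gamma$ for thresholding bandits, which correspond to orthogonal features. The latter study linear models with $K = 2$. They order all pairs correctly with high probability, and the leading term of their sample complexity is $\min_\pi \max_z 1/(\Delta_z^2 q_z(\pi))$, up to logarithmic factors and constants that depend on $B$. Appendix C discusses other related work.

## 3 Optimal Design and Proportional Fairness

Let $\pi_0$ be a D-optimal design, a maximizer of $\log\det V_\pi$. The matrix Kiefer-Wolfowitz theorem [13, 19] states that $\max_i \operatorname{tr}(A_i^\top V_{\pi_0}^{-1} A_i) = d$. Hence
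$$
M_i \preceq d\, V_{\pi_0} \text{ for all } i, \qquad q_z(\pi) \le d\, q_z(\pi_0) \text{ for all } z \text{ and } \pi. \tag{4}
$$
So $\pi_0$ is within a factor $d$ of every design on *all* pairs. We need a design that is within a constant factor of every design on *most* pairs. For a distribution $w$ over $\mathcal{Z}$, define
$$
f_w(\pi) = \sum_z w_z \log q_z(\pi), \qquad g_w(\pi) = \max_{\pi'} \sum_z w_z \frac{q_z(\pi')}{q_z(\pi)}.
$$
The sums are over the support of $w$, and $g_w(\pi) = \infty$ if a denominator vanishes. Geometric means of design criteria go back to Läuter [15]. The next theorem is the classical characterization of proportional fairness [12], applied to precisions.

**Theorem 1 (Fair design).** *The following are equivalent: (a) $\pi$ maximizes $f_w$; (b) $\pi$ minimizes $g_w$; (c) $g_w(\pi) = 1$. Such a design $\pi_w$ exists. For every design $\pi'$, the pairs with $q_z(\pi_w) \ge q_z(\pi')/8$ have $w$-weight at least $7/8$.*

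*Proof.* The function $f_w$ is upper semicontinuous and finite at $\pi_0$. So it has a maximizer $\pi$, and $q_z(\pi) > 0$ on the support of $w$. For any $\pi'$ and $t \in (0,1)$, concavity gives
$$
0 \ge f_w((1-t)\pi + t\pi') - f_w(\pi) \ge \sum_z w_z \log\left(1 - t + t\frac{q_z(\pi')}{q_z(\pi)}\right).
$$
Dividing by $t$ and letting $t \to 0$ gives $g_w(\pi) \le 1$. The choice $\pi' = \pi$ shows that $g_w \ge 1$ everywhere. Thus (a) implies (c), and (b) and (c) are equivalent. By Jensen's inequality, $f_w(\pi') - f_w(\pi) \le \log g_w(\pi)$, so (c) implies (a). The last claim follows from (c) and Markov's inequality. ∎

The design $\pi_w$ solves a convex program in which the gaps do not appear, yet we may take $\pi'$ to be the oracle design. To execute a design, we round it. Let $\ell = \lceil 16 d \log(2d) \rceil$.

**Lemma 2 (Rounding).** *For every design $\pi$, there are lists $i_1, \dots, i_\ell$ such that $\sum_{e} M_{i_e} \succeq \frac{\ell}{4}(V_\pi + V_{\pi_0})$.*

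*Proof.* Draw the lists independently from $\bar\pi = (\pi + \pi_0)/2$. By (4), $M_i \preceq 2d V_{\bar\pi}$. The matrix Chernoff bound [25] shows that $\sum_e M_{i_e} \succeq \frac{\ell}{2} V_{\bar\pi}$ fails with probability at most $d e^{-\ell/(16d)} \le 1/2$. Redraw until it holds. ∎

## 4 Learning with Absolute Feedback

We describe the algorithm in Section 4.1 and bound its ranking loss in Section 4.2. Both involve a noise scale $\sigma$ and a minimum number of repetitions $r_0$. Under absolute feedback, $\sigma = r_0 = 1$.

### 4.1 Algorithm Rope

An *experiment* is a collection of entries $(i_e, r_e)$, fixed before any of its feedback is seen. For each entry, we query list $i_e$ exactly $r_e \ge r_0$ times and form a score vector $y_e \in \mathbb{R}^K$. Under absolute feedback, $y_e$ is the average response. Then we compute
$$
\bar V = \sum_e r_e M_{i_e}, \qquad \hat\theta = \bar V^{-1} \sum_e r_e A_{i_e} y_e, \qquad T_z = \frac{z^\top \hat\theta}{\sigma \|z\|_{\bar V^{-1}}}.
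$$
For any $x \ne 0$, let $\alpha_e = \sqrt{r_e}\, A_{i_e}^\top \bar V^{-1} x$. Then
$$
x^\top(\hat\theta - \theta) = \sum_e \sqrt{r_e}\, \alpha_e^\top (y_e - A_{i_e}^\top \theta), \qquad \sum_e \|\alpha_e\|^2 = \|x\|_{\bar V^{-1}}^2. \tag{5}
$$
Since the noise is sub-Gaussian, for all $t \ge 0$,
$$
\mathbb{P}\left(x^\top(\hat\theta - \theta) \ge \sigma t \|x\|_{\bar V^{-1}}\right) \le 2e^{-t^2/2}. \tag{6}
$$
The analysis of Rope uses no other property of the feedback.

A *batch* of size $m \ge r_0\ell$ with design $\pi$ is the experiment that queries each list of Lemma 2 exactly $\lfloor m/\ell \rfloor$ times. It makes at most $m$ queries. Its matrix is invertible and satisfies $\bar V \succeq \frac{m}{8} V_\pi$.

Our algorithm is **r**anking-**o**ptimal **p**reference **e**licitation (Rope). Let $h_0$ be the smallest power of two with $h_0 \ge 4D$, and set
$$
S = 1 + \log_2 h_0, \qquad u = \frac{n}{44 S}, \qquad n_0 = \frac{u}{2^{13}\sigma^2}.
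$$

> **Algorithm 1: Rope**
>
> 1. If $\lceil \log N \rceil \le d$, set $U = \mathcal{Z}$. Otherwise obtain $U$ from Algorithm 2.
> 2. For each stage $h = h_0, h_0/2, \dots, 1$, set $\mathrm{hits}(z) = 0$ for all $z \in U$. Then repeat the following $20h$ times, or until $U$ is empty.
>    - Let $w_z \propto 2^{-\mathrm{hits}(z)}$ on $U$. Run a batch of size $u/h$ with design $\pi_w$.
>    - Let $\lambda$ be the largest number such that the pairs with $|T_z| \ge \lambda$ have $w$-weight at least $1/2$.
>    - Give a hit to each $z \in U$ with $|T_z| \ge \max\{8, \lambda\}$. Remove from $U$ the pairs that have $h$ hits.
> 3. Run all entries used so far again, as one new experiment. Output its estimate $\hat\theta$ and sort each list by $x_{i,k}^\top \hat\theta$.

Steps 1 and 2 only build a design, and the reward model is fitted to the fresh data of Step 3. Algorithm 2 is needed only when the pool is exponentially large in $d$. Let $J = \lfloor \log_2 d \rfloor + 1$.

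> **Algorithm 2: Pilot**
>
> 1. Run a batch of size $u$ with design $\pi_0$.
> 2. For $s = 1, \dots, J$, let $p_z = \max_{s' < s} q_z(\pi_{s'})$, and let $\hat\Delta_z = z^\top\hat\theta$ be the estimate from a batch that attains this maximum. Run a batch of size $u$ with a minimizer $\pi_s$ of the convex function
> $$\Psi_s(\pi) = \sum_z \left(1 - \frac{q_z(\pi)}{4p_z}\right)_+ \exp\left[-n_0 q_z(\pi) \hat\Delta_z^2\right].$$
> 3. Run these $J + 1$ batches again, as one new experiment. Return $U = \{z : |T_z| < 5\sqrt{d}\}$.

The pilot makes at most $2Su$ queries and the stages at most $20Su$. Step 3 doubles the total, so Rope respects the budget. It runs $O(D)$ experiments.

### 4.2 Ranking Loss Under Absolute Feedback

**Theorem 3 (Ranking loss).** *Under absolute feedback, for every pool, every $\theta$, and every $n \ge C d \log(2d)\, D \log(2D)$, Rope satisfies*
$$
\mathbb{E}[R_n] \le 80\, \Phi_\theta\!\left(\frac{n}{C \log(2D)}\right).
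$$

The proof is in Appendix A.1, and its idea is as follows. Let $\phi = \Phi_\theta(n_0)$. On all but $\phi e^h$ pairs, the oracle has error exponent at least $h$. So it could order these pairs with constant confidence using a $1/h$ fraction of its budget. By Theorem 1, a batch of stage $h$ does the same for most of the weight. Hence the total weight shrinks geometrically, and the stage reduces the expected size of $U$ from about $\phi e^{4h}$ to about $\phi e^{2h}$. It uses $O(h)$ batches of size $O(n_0/h)$, so every stage costs $O(n_0)$. The schedule does not depend on the unknown $\phi$.

Each pair has the form $z = A_i(e_j - e_k)$, so (4) gives $\Phi_\theta(n) \le \sum_z \exp[-n\Delta_z^2/(4d)]$. Up to constants, the right-hand side is the bound for Dope in [19]. Theorem 3 replaces the worst-case precision $1/d$ by the precision of the best design for the instance. By Theorem 6 below, this can save a factor of order $d/\log(2D)$ in the budget over any precomputed design.

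Price can be traded for prefactor. If $\lceil \log N \rceil \le d$ and we stop after stage $h$, the same proof gives $\Gamma = 12e^{2h}$ and $P = O(\log(2h_0/h))$. For a target prefactor $\Gamma \ge 80$, this is
$$
P = O\left(\log\left(2 + \frac{\log N}{\log \Gamma}\right)\right). \tag{7}
$$

## 5 Learning with Ranking Feedback

We adapt Rope to rankings in Section 5.1 and state its guarantee in Section 5.2.

### 5.1 Algorithm Rope

Only the score vectors change. Suppose that list $i$ is ranked $r$ times, and that item $j$ precedes item $k$ in $X_{jk}$ of the rankings. Let $\mathsf{H}(x) = \sum_{t=1}^x 1/t$, and let $\operatorname{clip}$ be the projection onto $[-B-2, B+2]$. Define
$$
\hat g_{jk} = \operatorname{clip}\big(\mathsf{H}(X_{jk}) - \mathsf{H}(r - X_{jk})\big), \qquad y(j) = \frac{1}{K}\sum_{k \ne j} \hat g_{jk}.
$$
The statistic $\hat g_{jk}$ estimates the gap between items $j$ and $k$, so $y$ estimates $A_i^\top\theta$. Harmonic numbers are used in place of logarithms, as in entropy estimation [9], because they make the bias exponentially small in $r$. We set $\sigma = 5e^{B+3}$ and $r_0 = \lceil C_B \log(2dK) \rceil$.

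### 5.2 Ranking Loss Under Ranking Feedback

**Theorem 4 (Ranking loss).** *Under ranking feedback, for every pool, every $\theta$ with gaps bounded by $B$, and every $n \ge C_B\, d \log(2d)\, D \log(2D) \log(2dK)$, Rope satisfies*
$$
\mathbb{E}[R_n] \le 80\, \Phi_\theta\!\left(\frac{n}{C e^{2B} \log(2D)}\right).
$$

The proof is in Appendix A.2. It shows that (6) still holds, although the comparisons within one ranking are dependent. For comparison, the bound of [19] in this model is $\sum_z \exp[d - n\Delta_z^2/(CK^4 d)]$.

## 6 Lower Bounds

In the lower bounds, absolute feedback has standard Gaussian noise. Our main lower bound shows that the price in Theorems 3 and 4 is optimal.

**Theorem 5 (Price of adaptive algorithms).** *Let $\beta \ge 1$ and $D = \min\{d, \lceil \log N \rceil\} \ge C\beta$. There is a pool of at most $N$ lists, with $K = 2$, dimension at most $d$, and features in the unit ball, with the following property. In either feedback model, for every sufficiently large $n$ and every algorithm, there is $\theta$ with $\|\theta\| \le 1$ such that*
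$$
\mathbb{E}[R_n] \ge \frac{1}{2} \qquad \text{and} \qquad \Phi_\theta\!\left(\frac{Cn}{\log(D/\beta)}\right) \le e^{-\beta}.
$$

Taking $\beta = \log(4\Gamma)$ shows that (3) forces $P \ge c\log(D/\log(4\Gamma))$. Therefore, for fixed $\Gamma \ge 80$ and fixed $B$, the optimal price is
$$
P = \Theta(\log\min\{d, \log N\}).
$$
The tradeoff (7) is also tight whenever $C\log\Gamma \le \log N \le d$.

The proof is in Appendix A.3. We hide a path in a binary tree of height about $\log D$. Each node stores a codeword that points to one of its children. The oracle knows the path and checks all codewords on it in parallel. An agent has to decode most of them one after another, and each one costs a constant fraction of the oracle's budget.

Precomputed designs pay much more, and the D-optimal design has the best possible order among them.

**Theorem 6 (Price of precomputed designs).** *In either feedback model, one batch of size $n \ge r_0\ell$ with design $\pi_0$ gives $\mathbb{E}[R_n] \le 2\Phi_\theta(n/(8\sigma^2 d))$. Conversely, there is a pool with $K = 2$ and $N = d$ on which every algorithm whose queries do not depend on the feedback has $P \ge d/16$, for any prefactor.*

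The proof is in Appendix A.4. On that pool, the price of Rope is $O(\log\log d)$.

The oracle in (2) uses a fixed design, so one may ask whether adaptive algorithms can do much better than it. The next theorem limits this on average near every instance.

**Theorem 7 (Local limit).** *Consider absolute feedback. For every pool, $\theta$, and $n$, there is a Gaussian distribution $\mathcal{P}$ with mean $\theta$ such that $\mathbb{E}_{\theta' \sim \mathcal{P}}[\Phi_{\theta'}(n)] \le \Phi_\theta(n/2)$, and every algorithm satisfies*
$$
\mathbb{E}_{\theta' \sim \mathcal{P}}\, \mathbb{E}_{\theta'}[R_n] \ge \Phi_\theta(72n)/100.
$$

The proof is in Appendix A.5. If $\Phi_\theta$ decays polynomially between $n/2$ and $72n$, the two bounds agree up to a constant. In that case, no algorithm improves on the oracle loss by more than a constant factor on average over $\mathcal{P}$. The theorem does not rule out an improvement at a single $\theta$.

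## 7 Conclusions

The optimal design for the ranking loss can be learned while the feedback is collected. The price is a factor $\Theta(\log\min\{d, \log N\})$ in the budget, for both scores and rankings. The algorithm is a short sequence of convex design problems followed by least squares.

Several questions remain. First, our constants are large, and we have not evaluated Rope empirically. Second, under ranking feedback the price grows exponentially with $B$, which we treat as a constant as in [19]. Third, Theorem 7 is proved only for absolute feedback. Finally, our analysis treats every pair as relevant. Metrics that focus on the top of a list may have a different price.

## A Proofs

### A.1 Proof of Theorem 3

Assume that (6) holds for every experiment, and that $u/h_0 \ge r_0\ell$. The second condition follows from the burn-in. We show that $\mathbb{E}[R_n] \le 80\phi$, where $\phi = \Phi_\theta(n_0)$. This proves the theorem because $S \le C\log(2D)$.

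Let $\pi_*$ attain $\phi$ and let $a_z = n_0\Delta_z^2 q_z(\pi_*)/2$, so that $\phi = \sum_z e^{-a_z}$. The *signal* of pair $z$ in an experiment is $\mu_z = |\Delta_z|/(\sigma\|z\|_{\bar V^{-1}})$. It is determined before the experiment starts. Conditionally on the past, (6) gives
$$
\mathbb{P}(|T_z| \ge t) \le 4e^{-(t - \mu_z)_+^2/2}, \qquad \mathbb{P}(|T_z| < t) \le 2e^{-(\mu_z - t)_+^2/2}. \tag{8}
$$
Since $\mu^2 + (t - \mu)_+^2 \ge t^2/2$, the first bound implies
$$
e^{-\mu_z^2/2}\, \mathbb{P}(|T_z| \ge t) \le 4e^{-t^2/4}. \tag{9}
$$
Let $Y_z$ be the product of $e^{-\mu_z^2/2}$ over all experiments before the final one. The matrix of the final experiment is the sum of their matrices. By the variational formula (1), its squared signal is at least the sum of their squared signals. So by (6), it misorders $z$ with conditional probability at most $2Y_z$. It suffices to prove
$$
\mathbb{E}\sum_z Y_z \le 40\phi. \tag{10}
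$$

**Step 1: One batch.** Consider a batch of stage $h$. Let $b \ge h$ and $t = 8\sqrt{b/h}$, and suppose that the pairs with $a_z \ge b$ have $w$-weight at least $7/8$. We claim that, conditionally on the past,
$$
\mathbb{P}(\lambda < t) \le 8e^{-t^2/2}. \tag{11}
$$
Call a pair *good* if $a_z \ge b$ and $q_z(\pi_w) \ge q_z(\pi_*)/8$. By Theorem 1, good pairs have weight at least $3/4$. Each of them satisfies
$$
\mu_z^2 \ge \frac{u}{8h\sigma^2}\Delta_z^2 q_z(\pi_w) \ge \frac{u\, a_z}{32 h\sigma^2 n_0} = \frac{256 a_z}{h} \ge 4t^2.
$$
By (8), it has $|T_z| < t$ with probability at most $2e^{-t^2/2}$. If $\lambda < t$, then this happens for good pairs of total weight more than $1/4$. Markov's inequality gives (11).

**Step 2: One stage.** Let $U$ and $U'$ be the active sets at the start and at the end of stage $h$. Let $W$ be the sum of $2^{-\mathrm{hits}(z)}$ over the currently active pairs. It starts at $|U|$ and never increases. If a batch has $\lambda \ge 8$, then at least half of the weight is halved or removed, so $W$ is multiplied by at most $3/4$.

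At most $\phi e^h$ pairs have $a_z < h$. So while $W > 8\phi e^h$, Step 1 applies with $b = h$, and $\lambda \ge 8$ with probability at least $1 - 8e^{-32}$. Therefore, each batch multiplies the expectation of $W\mathbf{1}\{W > 8\phi e^h\}$ by at most $0.76$. We have $0.76^{20} \le e^{-5}$, and each pair in $U'$ contributes at least $2^{1-h}$ to $W$. Hence
$$
\mathbb{E}|U'| \le 2^{h-1}\left(8\phi e^h + e^{-5h}\,\mathbb{E}|U|\right). \tag{12}
$$

A pair that is removed in this stage gets a hit in $h$ of its $20h$ batches. Sum over the possible sets of $h$ batches, and apply (9) with $t = 8$ successively to the batches in each set. All other factors of $Y_z$ are at most one. This gives
$$
\mathbb{E}\sum_{z \in U \setminus U'} Y_z \le \binom{20h}{h}(4e^{-16})^h\, \mathbb{E}|U| \le e^{-10h}\,\mathbb{E}|U|. \tag{13}
$$

**Step 3: All stages.** Suppose that the set $U$ entering the first stage satisfies
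$$
\mathbb{E}|U| \le 5\phi e^{4h_0}, \qquad \mathbb{E}\sum_{z \notin U} Y_z \le \phi. \tag{14}
$$
If $\mathbb{E}|U| \le 5\phi e^{4h}$ at the start of stage $h$, then (12) gives
$$
\mathbb{E}|U'| \le 2^{h-1}(8e^h + 5e^{-h})\phi \le 5\phi e^{2h}.
$$
This is the same bound for stage $h/2$, so it holds for all stages. By (13), the pairs removed during the stages contribute at most $\sum_{h \ge 1} 5\phi e^{-6h} \le \phi$ to (10). The pairs left after stage $1$ contribute at most $5e^2\phi \le 37\phi$. Thus (14) implies (10).

**Step 4: Pools without the pilot.** Here $U = \mathcal{Z}$ and $N \le e^{h_0}$. Let $b = \min_z a_z$, so that $\phi \ge e^{-b}$. If $b < h_0$, then $N \le \phi e^{2h_0}$ and (14) holds.

If $b \ge h_0$, we prove (10) from the first stage alone. Let $h = h_0$, $t = 8\sqrt{b/h}$, and $\delta = e^{-t^2/4} = e^{-16b/h}$. Step 1 applies to every batch, so $\mathbb{P}(\lambda < t) \le 8\delta$. A hit for $z$ requires $\lambda < t$ or $|T_z| \ge t$. By (9), the conditional expectation of $e^{-\mu_z^2/2}\mathbf{1}\{z \text{ gets a hit}\}$ is at most $12\delta$. As in (13), the removed pairs contribute at most $N\binom{20h}{h}(12\delta)^h \le Ne^{-9b}$.

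If fewer than $h$ batches have $\lambda < t$, then $W$ ends at most at $N(3/4)^{19h} < 2^{-h}$, so no pair survives. Thus a pair survives with probability at most $\binom{20h}{h}(8\delta)^h \le e^{-9b}$. In total,
$$
\mathbb{E}\sum_z Y_z \le 2Ne^{-9b} \le 2e^{-8b} \le \phi.
$$

**Step 5: Pools with the pilot.** Here $h_0 \ge 4d$, and we verify (14). Let $\xi$ be the maximum of $\|\hat\theta - \theta\|_{\bar V}/\sigma$ over the first $J + 1$ batches. The unit sphere has a $1/2$-net of size at most $5^d$, so (6) gives $\mathbb{P}(\xi > t) \le 2(J+1)5^d e^{-t^2/8}$. Integrating gives $\mathbb{E}e^{\xi^2/16} \le 1 + 2(J+1)5^d \le e^{4d}$. By Jensen's inequality, $\mathbb{E}e^{\xi^2/128} \le e^{d/2}$.

By the Cauchy-Schwarz inequality and $\bar V \succeq \frac{u}{8}V_\pi$, at every step $s$ and for every $z$,
$$
4n_0 p_z(\hat\Delta_z - \Delta_z)^2 \le \xi^2/256. \tag{15}
$$
The nonzero terms of $\Psi_s(\pi_*)$ have $q_z(\pi_*) < 4p_z$. Using $\hat\Delta_z^2 \ge \Delta_z^2/2 - (\hat\Delta_z - \Delta_z)^2$ and (15), we get
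$$
\Psi_s(\pi_s) \le \Psi_s(\pi_*) \le \phi\, e^{\xi^2/256}.
$$
Since $2^J > d$, (4) shows that $p_z$ cannot double at all $J$ steps. So each $z$ has a step $s$ with $q_z(\pi_s) < 2p_z$. Let $\bar p_z = \max_{s \le J} q_z(\pi_s)$. At that step, the term of $z$ in $\Psi_s(\pi_s)$ is at least
$$
\tfrac12\exp[-2n_0 p_z\hat\Delta_z^2] \ge \tfrac12\exp[-4n_0\bar p_z\Delta_z^2 - \xi^2/256].
$$
Now let $\mu_z$ be the signal in the last experiment of the pilot. It satisfies $\mu_z^2 \ge 2^{10} n_0\bar p_z\Delta_z^2$. Summing over $z$ and $s$ gives
$$
\mathbb{E}\sum_z e^{-\mu_z^2/4} \le 2J\phi\,\mathbb{E}e^{\xi^2/128} \le \phi e^{2d}. \tag{16}
$$
Let $t = 5\sqrt d$. We have $(\mu - t)_+^2 \ge \mu^2/2 - t^2$ and $\mu^2/4 + (t - \mu)_+^2/2 \ge t^2/6$. So by (8),
$$
\mathbb{P}(|T_z| < t) \le 2e^{t^2/2}e^{-\mu_z^2/4}, \qquad e^{-\mu_z^2/2}\,\mathbb{P}(|T_z| \ge t) \le 4e^{-t^2/6}e^{-\mu_z^2/4}.
$$
With (16), these give $\mathbb{E}|U| \le 2\phi e^{14.5d}$ and $\mathbb{E}\sum_{z \notin U} Y_z \le 4\phi e^{-13d/6} \le \phi$. So (14) holds. ∎

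### A.2 Proof of Theorem 4

By Appendix A.1, we only need to verify (6) for the experiments run by Rope.

Fix an entry $(i, r)$ and a vector $\alpha \in \mathbb{R}^K$. Since $\hat g_{kj} = -\hat g_{jk}$,
$$
\alpha^\top y = \frac1K\sum_{j<k}(\alpha_j - \alpha_k)\hat g_{jk}.
$$
The count $X_{jk}$ is binomial with log-odds $(x_{i,j} - x_{i,k})^\top\theta$. By Lemma 8, $\hat g_{jk} - \mathbb{E}\hat g_{jk}$ is $\sigma/(2\sqrt r)$-sub-Gaussian.

Split the pairs $j < k$ into $K$ classes $\mathcal{M}_1, \dots, \mathcal{M}_K$ according to $j + k$ modulo $K$. The pairs in one class are disjoint. They depend on different Gumbel variables, so their statistics are independent. Across classes, we use that sub-Gaussian parameters are subadditive under arbitrary dependence. Thus $\sqrt r\,\alpha^\top(y - \mathbb{E}y)$ is sub-Gaussian with parameter
$$
\frac{\sigma}{2K}\sum_{m=1}^K\Big(\sum_{(j,k) \in \mathcal{M}_m}(\alpha_j - \alpha_k)^2\Big)^{1/2} \le \frac\sigma2\Big(\frac1K\sum_{j<k}(\alpha_j - \alpha_k)^2\Big)^{1/2} \le \frac\sigma2\|\alpha\|.
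$$

Lemma 8 also gives $\|\mathbb{E}y - A_i^\top\theta\|^2 \le KC_Be^{-r/C_B}$. Every experiment of Rope has at most $Cd^3$ entries, each with $r_e \ge r_0$. If the constant in $r_0$ is large enough, then
$$
\sum_e r_e\|\mathbb{E}y_e - A_{i_e}^\top\theta\|^2 \le \sigma^2/4.
$$
Different entries are independent. By (5) and the Cauchy-Schwarz inequality, $x^\top(\hat\theta - \theta)/(\sigma\|x\|_{\bar V^{-1}})$ is a $1/2$-sub-Gaussian variable plus a constant of absolute value at most $1/2$. It is at least $t$ with probability at most $\exp[-2(t - 1/2)_+^2] \le 2e^{-t^2/2}$. ∎

### A.3 Proof of Theorem 5

Let $\varepsilon$ and $C_1$ be the constants of Lemma 9. Let $d_j = 8^j d_0$, where $d_0 = \lceil \max\{C_1, \beta\} \rceil$. Then $\delta_j = C_1/d_j$ satisfies $\sum_{j \ge 1}\delta_j \le 1$. Let $H$ be the largest integer with $5d_H \le D$. If the constant in $D \ge C\beta$ is large enough, then $H \ge 30$ and $H \ge c\log(D/\beta)$.

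**Step 1: The instance.** Take a complete binary tree with its root at level $H$ and its leaves at level $0$. Each node at level $j \ge 1$ owns a block of $d_j$ coordinates. There is one more coordinate, indexed by $0$. Let $\mathcal{C}_j = \mathcal{C}_j^0 \cup \mathcal{C}_j^1$ be the code of Lemma 9 in dimension $d_j$. A codeword in $\mathcal{C}_j^b$ *points* to child $b$.

A *trail* is a sequence $(c_H, \dots, c_1)$ with $c_j \in \mathcal{C}_j$. Its *path* $v_H, \dots, v_0$ starts at the root and follows the pointers. Let $k(v)$ be the distance of node $v$ from this path. To each trail, we attach the following vectors $a = (a_0, (a_v)_v)$, where $\Theta$ is a large number chosen later.

- *Wide probes:* $a_0 = 1$, and $a_v \in \{\pm 2^{-k(v)/2}\}^{d_j}$ for each node $v$ at level $j \ge 1$. All sign patterns are included.
- *Narrow probes:* $a_0 = 1$, $a_{v_j} = \pm c_j$ for $j \in [H]$, and all other blocks are zero. All sign patterns are included.
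- *One target:* $a_0 = (d_0 - \sum_j 2^{-j/2}\|c_j\|^2)/\Theta$, $a_{v_j} = 2^{-j/2}c_j$ for $j \in [H]$, and all other blocks are zero.

Each vector gives a list with items $\gamma a$ and $0$, where $\gamma > 0$ scales all features into the unit ball. Every list is labeled by its trail. For each node $v$ at level $j$, it satisfies
$$
\|a_v\|^2 \le 1.1 \cdot 2^{-k(v)} d_j. \tag{17}
$$
The dimension is $1 + \sum_j 2^{H-j}d_j \le 2d_H \le d$. There are at most $e^{2d_H}$ trails and at most $e^{2d_H}$ lists per trail, so there are at most $N$ lists.

For every node $v$ at level $j \ge 1$, draw $c_v^*$ uniformly from $\mathcal{C}_j$, independently. Set
$$
\theta = \frac{(\Theta, (c_v^*)_v)}{\gamma\sqrt\nu}, \qquad \nu = \frac{20n}{\varepsilon H}.
$$
The pool does not depend on $n$, so $\|\theta\| \le 1$ for large $n$. Following the codewords $c_v^*$ from the root gives the *true trail* and its path $v_H^*, \dots, v_0^*$.

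The list of $a$ has gap $g(a)/\sqrt\nu$, where $g(a) = a_0\Theta + \sum_v a_v^\top c_v^*$. For the target of a trail,
$$
g(a) = d_0 - \sum_j 2^{-j/2}\left(\|c_j\|^2 - c_j^\top c_{v_j}^*\right).
$$
By Lemma 9, each bracket is zero if $c_j = c_{v_j}^*$ and at least $d_j/2$ otherwise. So the true target has $g(a) = d_0$. If $j$ is the highest level at which a trail differs from the true one, then its target has
$$
g(a) \le d_0 - 2^{-j/2}d_j/2 \le -2^{-j/2}d_j/4.
$$
Hence an output with zero ranking loss identifies the true trail.

**Step 2: The oracle loss is small.** Consider the design that is uniform over the wide probes of the true trail with probability $1/2$, and uniform over its narrow probes otherwise. The signs are independent, so $G = \mathbb{E}[aa^\top]$ is block diagonal. Its entry at coordinate $0$ is $1$, and its block at $v$ is
$$
\tfrac12\left(2^{-k(v)}I + \mathbf{1}\{k(v) = 0\}\, c_v^* c_v^{*\top}\right),
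$$
where $k$ now refers to the true path. The design matrix is $\gamma^2G$ under absolute feedback and $\gamma^2G/2$ under ranking feedback. So at budget $1152\nu$, the list of $a$ contributes at most $\exp[-288\, g(a)^2/\|a\|_{G^{-1}}^2]$ to (2).

Since $c^\top(I + cc^\top)^{-1}c \le 1$, and $|a_0| \le 1$ for large $\Theta$, the true target has $\|a\|_{G^{-1}}^2 \le 3$. It contributes at most $e^{-96d_0^2}$.

Now take a target whose highest wrong level is $j$. For $i \le j$, its node at level $i$ is within distance $j - i$ of the true path. Therefore,
$$
\|a\|_{G^{-1}}^2 \le 3 + 2.2\sum_{i \le j} 2^{j-i}\,2^{-i}d_i \le 6 \cdot 4^j d_0, \qquad g(a)^2 \ge 4^j d_0 d_j/16.
$$
This target contributes at most $e^{-3d_j}$, and there are at most $e^{2d_j}$ such targets. So all targets together contribute at most $e^{-96d_0^2} + \sum_{j \ge 1} e^{-d_j} \le e^{-\beta}/2$.

For the probes, $g(a) \to \infty$ as $\Theta \to \infty$, while $\|a\|_{G^{-1}}$ does not depend on $\Theta$. We choose $\Theta$ so that they contribute at most $e^{-\beta}/2$ for all of the finitely many choices of codewords. Thus $\Phi_\theta(1152\nu) \le e^{-\beta}$, which is the second claim of the theorem.

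**Step 3: Closed nodes hide their pointers.** Consider absolute feedback. For $t \le n$, let $a^t$ be the vector queried in round $t$, and let $Q_t$ be the path of its trail. Let $Q_{n+1}$ be the path of a trail whose target the algorithm ranks above the zero item, or any path if there is none. The *exposure* of a node $v$ at level $j$ before round $t$ is $\sum_{s<t}\|a_v^s\|^2/(\nu d_j)$. The node is *closed* in round $t$ if this is at most $\varepsilon$, and *open* otherwise.

Let $E_{t,j}$ be the event that $v_j^*$ is closed in round $t$ and lies on $Q_t$. We claim that, for every $t \le n + 1$,
$$
\sum_{j=1}^H \mathbb{P}(E_{t,j}) \le 3. \tag{18}
$$
Fix a node $v$ at level $j$, and condition on all codewords except $c_v^*$. These determine whether $v = v_j^*$. Run the algorithm, and stop it just before the first query that would open $v$. After subtracting known terms, this is a procedure as in Lemma 9, with measurement vectors $a_v^s/\sqrt\nu$. Its transcript determines whether $v$ is closed in round $t$. If it is, the transcript also determines $Q_t$.

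Consider the event that $v$ is closed in round $t$ and $Q_t$ passes from $v$ to its child $b$. By Lemma 9, its probability changes by at most $\delta_j$ when the pointer of $c_v^*$ is switched from $b$ to $1 - b$. Averaging over $b$ and over the other codewords gives
$$
\mathbb{P}(E_{t,j},\, v_{j-1}^* \in Q_t) \le \mathbb{P}(E_{t,j},\, v_{j-1}^* \notin Q_t) + \delta_j.
$$
Hence $\mathbb{P}(E_{t,j}) \le 2\,\mathbb{P}(v_j^* \in Q_t,\, v_{j-1}^* \notin Q_t) + \delta_j$. The events on the right are disjoint for different $j$, so (18) follows.

**Step 4: Few nodes of the true path are opened.** The nodes of the true path that are not on $Q_t$ are at distances $1, 2, \dots$ from it. By (17) and (18), the expected exposure that query $t$ adds to closed nodes of the true path is at most
$$
\frac{1.1}{\nu}\Big(3 + \sum_{k \ge 1}2^{-k}\Big) = \frac{4.4}{\nu}.
$$
A node that is open in round $n + 1$ has received exposure more than $\varepsilon$ from queries made while it was closed. So the expected number of open nodes on the true path is at most $4.4n/(\varepsilon\nu) = 0.22H$.

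If $R_n = 0$, then $Q_{n+1}$ is the true path. In that case, for each $j \in [H]$, either $v_j^*$ is open or $E_{n+1,j}$ occurs. Thus $H\,\mathbb{P}(R_n = 0) \le 0.22H + 3$, and $\mathbb{P}(R_n = 0) \le 0.32$.

**Step 5: Ranking feedback.** We simulate a comparison from an observation $y \sim \mathcal{N}(\Delta, 1)$. With probability $\sqrt{2\pi}/4$ we report the sign of $y$, and otherwise a fair coin. The first item then wins with probability $1/2 + \Delta/4 + O(|\Delta|^3)$, which is within $O(|\Delta|^3)$ of $1/(1 + e^{-\Delta})$. For the fixed pool, all gaps are $O(n^{-1/2})$. So the total variation error over $n$ queries tends to zero, and $\mathbb{P}(R_n = 0) \le 1/2$ for large $n$.

In both models, the average of $\mathbb{E}[R_n]$ over the random $\theta$ is at least $1/2$. So the same holds for some $\theta$. ∎

### A.4 Proof of Theorem 6

By (6) and $\bar V \succeq \frac n8 V_{\pi_0}$, pair $z$ is misordered with probability at most $2\exp[-n\Delta_z^2 q_z(\pi_0)/(16\sigma^2)]$. The upper bound follows from (4).

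For the lower bound, we use the Bretagnolle-Huber inequality [14, Theorem 14.2]: for any distributions $Q, Q'$ and any event $E$,
$$
Q(E) + Q'(E^c) \ge \tfrac12 e^{-\mathrm{KL}(Q, Q')}. \tag{19}
$$
Let list $i \in [d]$ have items $e_i$ and $0$. Some list $i$ is queried at most $n/d$ times in expectation, regardless of $\theta$. Fix $t > 0$. Let $\theta_i = \pm\sqrt{td/n}$, and let all other coordinates equal $1/(2\sqrt d)$. In either feedback model, the divergence between the two instances is at most $2t$. By (19), one of them has $\mathbb{E}[R_n] \ge e^{-2t}/4$.

Now consider the design that puts half of its mass on list $i$ and spreads the rest uniformly. It shows that $\Phi_\theta(n/P) \le e^{-td/(8P)} + o(1)$ as $n \to \infty$. So (3) requires $e^{-2t}/4 \le \Gamma e^{-td/(8P)}$ for all $t > 0$, and hence $P \ge d/16$. ∎

### A.5 Proof of Theorem 7

Let $\pi_*$ attain $\Phi_\theta(n/2)$. For a design $\pi$, let $W = 6n(V_\pi + V_{\pi_*} + V_{\pi_0})$ and
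$$
t_z = \frac{|\Delta_z|}{\|z\|_{W^{-1}}}, \qquad v_z = \frac{W^{-1}z}{\|z\|_{W^{-1}}}, \qquad w_z = e^{-2t_z^2}.
$$
Choose $\pi$ to minimize $\sum_z\int_{2t_z^2}^\infty e^{-s}s^{-1}\,ds$. The derivative of this function in $\pi(i)$ is $-6n\sum_z w_z v_z^\top M_i v_z$. Since $v_z^\top Wv_z = 1$, first-order optimality gives, for every list $i$,
$$
\sum_z w_z v_z^\top M_i v_z \le \sum_z w_z v_z^\top V_\pi v_z \le \frac{1}{6n}\sum_z w_z. \tag{20}
$$
Moreover, $\sum_z w_z \ge \Phi_\theta(72n)$, because $W/(18n)$ is the matrix of a design. We take $\mathcal{P} = \mathcal{N}(\theta, W^{-1})$.

**Step 1: The oracle loss under $\mathcal{P}$.** For $X \sim \mathcal{N}(\Delta, s^2)$ and $p \ge 0$, we have
$$
\mathbb{E}e^{-pX^2/2} \le \exp\left[-\frac{p\Delta^2}{2(1 + ps^2)}\right].
$$
Apply this to $X = z^\top\theta'$ and $p = nq_z(\pi_*)$. Here $ps^2 \le 1/6$, since $W \succeq 6nV_{\pi_*}$. Summing over $z$ gives $\mathbb{E}\Phi_{\theta'}(n) \le \Phi_\theta(n/2)$.

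**Step 2: The loss of any algorithm.** Let $\bar V$ be the sum of $M_i$ over the algorithm's queries. By (20) and Markov's inequality, the pairs with $\mathbb{E}[v_z^\top\bar Vv_z] \le 1/3$ carry at least half of $\sum_z w_z$. The expectation is over both $\theta'$ and the feedback. Fix such a pair, and assume by symmetry that $\Delta_z > 0$.

Write $\theta' = \theta + gv_z + \theta_\perp$, where $g \sim \mathcal{N}(0,1)$ is independent of $\theta_\perp$ and $z^\top\theta_\perp = 0$. The sign of $z^\top\theta'$ is that of $t_z + g$. Draw $\theta'$ conditionally on $g \in (0,1)$, an event of probability more than $1/3$. Let $Q$ be the joint law of $\theta'$ and the data generated under $\theta'$. Let $Q'$ be their law when the data are instead generated under $\theta' - (t_z + 1)v_z$. The gap of $z$ is positive under the first parameter and negative under the second. By the chain rule,
$$
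\mathrm{KL}(Q, Q') = \tfrac12(t_z + 1)^2\,\mathbb{E}_Q[v_z^\top\bar Vv_z] \le \tfrac12(t_z + 1)^2.
$$
The laws of the two data-generating parameters have disjoint supports, and $\mathcal{P}$ dominates $\frac13e^{-(t_z+1)^2/2}$ times each of them. By (19), pair $z$ is misordered under $\mathcal{P}$ with probability at least
$$
\tfrac16e^{-(t_z+1)^2} \ge \frac{w_z}{6e^2}.
$$
Summing over the chosen pairs gives at least $\Phi_\theta(72n)/(12e^2) \ge \Phi_\theta(72n)/100$. ∎

## B Supporting Lemmas

**Lemma 8 (Log-odds estimator).** *Let $X \sim \mathrm{Bin}(r, p)$, where $\Delta = \log\frac{p}{1-p} \in [-B, B]$. Let $f(x) = \mathsf{H}(x) - \mathsf{H}(r - x)$, $\hat g = \operatorname{clip}(f(X))$, and $\sigma = 5e^{B+3}$. Then $\hat g - \mathbb{E}\hat g$ is $\sigma/(2\sqrt r)$-sub-Gaussian, and $|\mathbb{E}\hat g - \Delta| \le C_Be^{-r/C_B}$.*

*Proof.* Since $0 \le \mathsf{H}(x) - \log(x + 1) \le 1$,
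$$
\left|f(x) - \log\frac{x + 1}{r - x + 1}\right| \le 1. \tag{21}
$$
The clipped function changes between $x$ and $x + 1$ only if $f(x + 1) > -B - 2$ and $f(x) < B + 2$. In that case, (21) shows that $x + 1$ and $r - x$ are within a factor $2e^{B+3}$ of each other. Their sum is $r + 1$, so
$$
f(x + 1) - f(x) = \frac{1}{x + 1} + \frac{1}{r - x} \le \frac\sigma r.
$$
Changing one of the $r$ trials therefore changes $\hat g$ by at most $\sigma/r$. The first claim follows from the bounded differences inequality.

For the bias, use $\mathsf{H}(x) = \int_0^1 (1 - (1-t)^x)t^{-1}\,dt$ and $\mathbb{E}(1 - t)^X = (1 - pt)^r$. These give
$$
\mathbb{E}f(X) = \int_{1-p}^{p}\frac{1 - (1 - s)^r}{s}\,ds.
$$
This differs from $\Delta$ by at most $B(1 + e^{-B})^{-r}$. By (21), clipping occurs only if the log-odds of $X/r$ exceed $B + 1$ in absolute value. By Hoeffding's inequality, this has probability at most $2e^{-r/C_B}$. Since $|f| \le r$, the second claim follows. ∎

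The next lemma gives a code whose codewords are well separated, but whose pointer is hidden from adaptive measurements of limited energy.

**Lemma 9 (Hiding code).** *There are universal constants $\varepsilon > 0$ and $C_1 \ge 1$ such that, for every integer $p \ge C_1$, there are disjoint sets $\mathcal{C}^0, \mathcal{C}^1 \subset \mathbb{R}^p$ of equal size with the following properties.*

*(a) Their union has at most $e^p$ elements. Any distinct $c, c'$ in it satisfy $0.9p \le \|c\|^2 \le 1.1p$ and $c^\top c' \le 0.4p$.*

*(b) Suppose that a procedure adaptively chooses a bounded number of vectors $b_t$, with $\sum_t\|b_t\|^2 \le \varepsilon p$, and observes $b_t^\top c$ plus independent standard Gaussian noise. Then the laws of its transcript for $c$ uniform on $\mathcal{C}^0$ and for $c$ uniform on $\mathcal{C}^1$ are within total variation distance $C_1/p$. The transcript includes the procedure's internal randomness.*

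*Proof.* Let each set consist of $m = \lceil e^{3\varepsilon p} \rceil$ independent draws from $\rho = \mathcal{N}(0, I_p)$. Each norm or inner product condition in (a) fails with probability exponentially small in $p$. So for a small universal $\varepsilon$, (a) holds with probability tending to one as $p \to \infty$.

The sets $\{x : F(x) > 0\}$, where $F$ ranges over quadratic polynomials, have VC dimension at most $(p + 1)^2$. For a class of VC dimension $v$, the expected uniform deviation of $m$ samples is at most $C\sqrt{v/m}$ [26, Theorem 8.3.23]. Hence we can fix two sets that satisfy (a), and whose empirical measures agree with $\rho$ on all such sets up to $\eta = Cp/\sqrt m$.

Fix any procedure, and let $Q$ be the law of its transcript $\omega$ when $c \sim \rho$. The posterior of $c$ is $\mathcal{N}(\hat c, \Lambda^{-1})$, where $\Lambda = I + \sum_t b_tb_t^\top$. By Bayes' rule, the law of $\omega$ given $c$ has density $F_\omega(c)$ with respect to $Q$, where
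$$
2\log F_\omega(c) = \log\det\Lambda + \|c\|^2 - \|c - \hat c\|_\Lambda^2.
$$
We have $\log\det\Lambda \le \sum_t\|b_t\|^2 \le \varepsilon p$. Under the joint law of $c \sim \rho$ and $\omega$, each squared norm is chi-squared with $p$ degrees of freedom. Let $\tau = e^{\varepsilon p}$. If $F_\omega(c) > \tau$, one of them deviates from $p$ by more than $\varepsilon p/2$. Chebyshev's inequality gives $\mathbb{P}(F_\omega(c) > \tau) \le 16/(\varepsilon^2p)$.

Every superlevel set of $F_\omega$ is defined by a quadratic polynomial. Integrating over the levels in $(0, \tau)$ gives, for every $\omega$ and $b \in \{0, 1\}$,
$$
\frac1m\sum_{c \in \mathcal{C}^b}F_\omega(c) \ge \int\min\{F_\omega, \tau\}\,d\rho - \tau\eta \ge 1 - \int F_\omega\mathbf{1}\{F_\omega > \tau\}\,d\rho - \tau\eta.
$$
The left-hand side is the density of the transcript when $c$ is uniform on $\mathcal{C}^b$. The total variation distance of this law from $Q$ is the $Q$-expectation of the positive part of one minus this density. So it is at most
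$$
\mathbb{P}(F_\omega(c) > \tau) + \tau\eta \le \frac{16}{\varepsilon^2p} + Cpe^{-\varepsilon p/2}.
$$
The triangle inequality gives (b) for a large enough $C_1$. ∎

## C Related Work

Active preference learning with worst-case guarantees was studied by Mehta et al. [18] and Das et al. [5]. Thekumparampil et al. [24] extended the design of [19] to all subsets of a large list. Lee et al. [16] showed that longer rankings improve the worst-case suboptimality of the learned policy. Bergström et al. [2] bounded the ordering error in terms of the collected comparisons and derived a greedy rule from the bound. These works do not prove a comparison with the best design for the ranking loss.

Designs that depend on the unknown parameter were introduced by Chernoff [4]. In linear bandits, they are usually approached by elimination at a fixed confidence [7], which is also the approach of Zhao and Jun [30]. Thresholding bandits were studied without structure in [17, 23, 21] and with linear structure in [22, 27]. Our benchmark (2) is the linear analogue of the one in [23, 21]. For best-arm identification with a fixed budget, a logarithmic price of adaptation is known [3], as is a general reduction from the fixed-confidence setting [1]. That price appears in the asymptotic error exponent. Ours is a finite-budget effect: by (7), it disappears when a prefactor polynomial in $N$ is allowed.

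Several ingredients come from other areas. The criterion $f_w$ appears in the design literature [15, 6], and its optimality condition is proportional fairness [12]. The reweighting of pairs is a form of boosting [8]. Doubly exponential progress at a constant cost per stage also occurs in adaptive sparse recovery [11]. Our lower bound combines pointer chasing [20] with a random code in the style of wiretap coding and channel resolvability [28, 10].
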